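\documentclass[11pt]{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\newcommand{\eps}{\varepsilon}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathcal{R}}

\begin{document}

\title{The Limits of Symmetry Reduction for Quantum Circuit Design on Lines, Cycles, Grids and Bicliques}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The nearest neighbour compliance problem (NNCP) asks for the fewest SWAP gates that make a fixed sequence of two-qubit gates executable on a coupling graph $G$ with $n$ vertices. De Meijer, Gijswijt and Sotirov used symmetry to reduce it to a linear program with at most $N=n!/|\Aut(G)|$ states per gate. We ask whether much more can be saved. For every $\eps>0$, we show that gate sequences can store, read and overwrite $(1-\eps)\log_2N$ bits in the qubit order when $G$ is a sufficiently long path or cycle, or a grid or biclique with both sides sufficiently large. This has two consequences, neither of which uses a complexity hypothesis. First, already for polynomially many gates, every linear program that is independent of the circuit and describes the convex hull of the solutions on such a graph has at least $N^{1-\eps}$ inequalities. The symmetry-reduced model is therefore almost smallest among these formulations. Second, the infimum of all $\gamma$ for which the NNCP is solvable in time $N^{\gamma}$ times a polynomial is the same for paths, cycles, square grids and bicliques, and it equals the corresponding exponent of satisfiability parameterized by pathwidth.
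\end{abstract}

\section{Introduction}
Many quantum processors can apply a two-qubit gate only to qubits on adjacent vertices of a coupling graph. A compiler must then move the qubits by SWAP gates, each of which adds noise. The nearest neighbour compliance problem (NNCP) is the problem of using as few of these gates as possible for a given sequence of two-qubit gates.

The problem is $\mathcal{NP}$-hard, see~\cite{Siraichi,Zhu}, and Ito et al.~\cite{Ito} proved that it remains so on the linear array. Exact models are mainly of two types. Integer programs~\cite{Mulderij,Nannicini} have polynomial size, but leave the difficulty to branching. Shortest path models~\cite{Matsuo} are linear programs (LPs), but contain all $n!$ qubit orders once for every gate.

De Meijer, Gijswijt and Sotirov~\cite{dMGS} showed how to factor out the symmetries of the shortest path model. For a coupling graph $G$, their model has at most
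\[
N(G):=\frac{n!}{|\Aut(G)|}
\]
states per gate. This gives polynomial time algorithms for stars and for bicliques with one side of fixed size, and it allowed them to solve star instances with 100 qubits. On the cycle their computations stop at 8 qubits, and on linear arrays and two-dimensional grids symmetry saves only a constant factor. It is natural to ask whether $N(G)$ reflects the problem or only the method. For comparison, the travelling salesman problem also concerns $n!/2n$ cyclic orders, yet dynamic programming over subsets yields an algorithm and an LP of size $2^{O(n)}$.

The hardness results of~\cite{Ito,Zhu} do not settle this, and we are not aware of a factorial lower bound for the NNCP on these architectures. For other ordering problems, bounds of the form $2^{\Omega(n\log n)}$ have been derived from the Exponential Time Hypothesis, see e.g.\ Kim and Gon\c{c}alves~\cite{Kim}. That hypothesis has recently been reported to be false, see~\cite{MIT}, and we do not use it.

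We measure difficulty in two other ways. The first is extension complexity~\cite{Yannakakis,Fiorini}, which gives unconditional bounds on the size of LPs. The second is equivalence with satisfiability parameterized by pathwidth, which Iwata and Yoshida~\cite{Iwata} and Lampis~\cite{Lampis} have established as a reference problem for dynamic programming.

\subsection*{Main results and outline}
Fix $\eps>0$. We consider sufficiently long paths and cycles, grids with both sides sufficiently large, and bicliques with both sides sufficiently large. Our main technical result, Theorem~\ref{Thm:Encoding}, states that the NNCP on each of these graphs simulates nondeterministic programs with $(1-\eps)\log N(G)$ bits of rewritable memory. Thus almost all information that survives the symmetry reduction can be put to use by a circuit.

The first consequence concerns \emph{ideal formulations}. These are LPs that depend only on $G$ and the number $m$ of gates, and that project onto the convex hull of the solutions, see Section~\ref{Subsec:Polyhedron}. The symmetry-reduced model gives an ideal formulation with $O(m|E|N(G))$ inequalities, where $E$ is the edge set of $G$. We prove that every ideal formulation has at least
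\[
N(G)^{1-\eps}
\]
inequalities once $m\geq n^C$, where $C$ depends only on $\eps$ (Theorem~\ref{Thm:LP}). The bound also holds for large hypercubes, higher-dimensional grids and tori with even sides.

The second consequence concerns arbitrary algorithms. We prove that the best exponent of $N(G)$ in the running time is the same for paths, cycles, square grids and bicliques, and equals the best exponent for satisfiability parameterized by pathwidth (Theorem~\ref{Thm:Time}). We do not determine this common value. The theorem says that the exponent of the symmetry-reduced algorithm can be improved on one of these classes if and only if the standard dynamic program for satisfiability can be improved. As a byproduct, the decision version of the NNCP with $n$ qubits on \emph{any} coupling graph reduces to a linear array with $(1+\eps)n+O(\log 2m)$ qubits.

The main obstacle is that a gate can only demand adjacency. It cannot pin a qubit to a location or keep two qubits apart. Moreover, nearly all qubits must serve as memory, so the reduction does not know where they are. On the path and the cycle we force two qubits to sweep through the memory, and show by an amortized count that it never pays to move memory qubits out of their way. On the grid we use a thin set of guide qubits, each move of which is forced by an odd cycle.

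\medskip

Section~\ref{Sec:NNCP} defines the problem and its polyhedron. Section~\ref{Sec:Programs} states the simulation theorem, and Section~\ref{Sec:Limits} derives its two consequences. The simulation theorem is proved in Section~\ref{Sec:Special}, one architecture at a time.

\subsection*{Notation}
We write $[k]=\{1,\ldots,k\}$ and abbreviate a pair $\{q,q'\}$ to $qq'$. For a statement $\ell$, the number $[\ell]$ is one if $\ell$ holds and zero otherwise. Logarithms have base two. Entropy and mutual information are denoted by $H$ and $I$. Hidden constants and degrees of polynomials may depend on $\eps$.

\section{Nearest neighbour compliance problem}\label{Sec:NNCP}
In this section we recall the problem and describe the symmetry-reduced model in polyhedral terms.

\subsection{Mathematical formulation}
Let $G=(L,E)$ be a connected graph on $n$ locations and let $Q$ be a set of $n$ qubits. A \emph{qubit order} is a bijection $\tau:L\to Q$. It \emph{complies} with a pair $e\subseteq Q$ if $\tau^{-1}(e)\in E$. A \emph{swap} exchanges the qubits at the ends of an edge, and $J(\tau,\tau')$ is the least number of swaps that turn $\tau$ into $\tau'$.

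\begin{definition}[NNCP, \cite{dMGS}]
Given $G$ and a sequence of pairs $e^1,\ldots,e^m$, called gates, find qubit orders $\tau^1,\ldots,\tau^m$ such that $\tau^k$ complies with $e^k$ for all $k$ and the cost $\sum_{k<m}J(\tau^k,\tau^{k+1})$ is minimum.
\end{definition}

The order of the gates is fixed, while the initial qubit order is free. It is convenient to impose several pairs at once. A \emph{block} is a set of pairs. A \emph{schedule} for a block sequence $\B=(B^1,\ldots,B^m)$ is a sequence of qubit orders in which $\tau^k$ complies with all pairs in $B^k$. Let $\OPT(\B)$ be the least cost of a schedule. Blocks reduce to gates by a repetition argument that also appears in~\cite{Ito}.

\begin{lemma}\label{Lem:Blocks}
Replace each block of $\B$ by $K+1$ consecutive copies of a list of its pairs. The resulting NNCP instance has a solution of cost at most $K$ if and only if $\OPT(\B)\leq K$.
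\end{lemma}
\begin{proof}
A schedule gives a solution of the same cost. Conversely, a solution of cost at most $K$ executes some copy of each list under a single qubit order. By the triangle inequality, these orders form a schedule of cost at most $K$.
\end{proof}

\subsection{Ideal formulations}\label{Subsec:Polyhedron}
For qubit orders $\tau^1,\ldots,\tau^m$, let $z^k_e=1$ if $\tau^k$ complies with the pair $e$, and $z^k_e=0$ otherwise. Define
\[
P(G,m):=\conv\Big\{(z,\kappa)\,:\,z\text{ arises from some }\tau^1,\ldots,\tau^m\text{ with }\sum_{k<m}J(\tau^k,\tau^{k+1})\leq\kappa\Big\}.
\]
The NNCP amounts to minimizing $\kappa$ over the face given by $z^k_{e^k}=1$ for $k\in[m]$. An \emph{ideal formulation} is a polyhedron that has $P(G,m)$ as an affine image. The extension complexity $\xc(P)$ of a polyhedron $P$ is the least number of inequalities describing a polyhedron with affine image $P$. It does not increase when we pass to a face or an affine image.

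The following is the model of~\cite{dMGS}, before the gates are specified.

\begin{lemma}[\cite{dMGS}]\label{Lem:Upper}
We have $\xc(P(G,m))=O(m|E|N(G))$, and the NNCP is solvable in time $N(G)(nm)^{O(1)}$.
\end{lemma}
\begin{proof}
The pairs with which an order complies form a copy of $G$ on $Q$, and there are $N(G)$ such copies. Join each copy by unit-cost arcs to the copies obtained by interchanging the ends of one of its edges. Take $m$ layers of this digraph. Join a source to the first layer, each vertex to its counterpart in the next layer, and the last layer to a sink, all at zero cost.

Given a unit flow from source to sink, let $z^k_e$ be the flow that leaves layer $k$ from copies containing $e$, and require $\kappa$ to be at least the cost of the flow. By flow decomposition, these points $(z,\kappa)$ form exactly $P(G,m)$. An instance is solved by deleting the arcs that violate its gates and computing a shortest path.
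\end{proof}

\section{Programs in gate sequences}\label{Sec:Programs}
In this section we define the programs to be simulated and state the simulation theorem. We then describe a code that is used for paths, cycles and grids.

\subsection{Programs and their encodings}
\begin{definition}
A $(g,p,d)$-\emph{program} operates on $g$ banks of $p$ cells each, where every cell holds a value in $\{0,1\}^d$. It is a sequence of instructions of two kinds.
\begin{itemize}
\item A \emph{guess} assigns arbitrary new values to the cells of a specified bank.
\item A \emph{restriction} names at most three cells and a value for each of them. It is \emph{violated} if at that moment all named cells hold the named values.
\end{itemize}
An execution starts from arbitrary values. A set $F$ of restrictions, identified by their positions in the program, is \emph{satisfiable} if some execution violates no member of $F$.
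\end{definition}

\begin{definition}
An \emph{encoding} of a program on $G$ consists of a block sequence $\B$, an integer $K$, and a \emph{witness} $(k_j,e_j)$ for each restriction $j$, with the following property. For a set $F$ of restrictions, let $\B_F$ arise from $\B$ by adding the pair $e_j$ to block $k_j$ for each $j\in F$. Then $\OPT(\B_F)\geq K$ for every $F$, with equality if and only if $F$ is satisfiable.
\end{definition}

\begin{theorem}\label{Thm:Encoding}
For every $\eps>0$ there is an $n_0$ such that the following holds. Let $G$ be
\begin{enumerate}
\item[(i)] a path or a cycle on $n\geq n_0$ vertices, or
\item[(ii)] a bipartite graph in which any two vertices have at most two common neighbours, given with a spanning $n_1\times n_2$ grid subgraph where $n_1,n_2\geq n_0$, or
\item[(iii)] a biclique $K_{M,n-M}$ with $n_0\leq M\leq n/2$.
\end{enumerate}
Then one can compute $g,p,d$ with $g,d\geq1/\eps$, $gp\leq n$, $2^d\leq n^{O(1)}$ and
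\[
gpd\geq(1-\eps)\log N(G),
\]
such that every $(g,p,d)$-program has an encoding on $G$. The construction time and the integer $K$ are polynomial in $n$ and the length of the program.
\end{theorem}

Case (ii) contains the two-dimensional grids. It also contains every Cartesian product of paths and even cycles whose factors can be split into two products with at least $n_0$ vertices each, since such products have Hamiltonian paths. In particular, it contains all large hypercubes.

\subsection{Storing a bank in a linear order}\label{Subsec:Code}
Fix an integer $\lambda\geq4$, and let $A$ be a set of $r$ elements, where $r$ is large. Call $\mu=\lfloor r/\lambda\rfloor$ of its elements \emph{markers} $s_1,\ldots,s_\mu$. From the other elements we form $p=\lfloor(r-\mu)/\lambda\rfloor$ disjoint $\lambda$-tuples, one for each cell. In a linear order $\prec$ on $A$ with $s_1\prec\cdots\prec s_\mu$, the \emph{height} of a non-marker is the number of markers before it.

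There are at least $(\mu/\lambda)^{\lambda-1}$ vectors of $\lambda$ heights with sum $\mu$. Let $d=\lfloor(\lambda-1)\log(\mu/\lambda)\rfloor$, and choose $2^d$ of these vectors to represent the values of a cell. The order is \emph{valid} if every tuple has one of the chosen height vectors. Each content of the bank is represented by a valid order, and for large $r$ we have
\begin{equation}\label{Eq:Capacity}
pd\geq(1-3/\lambda)\,r\log r\qquad\text{and}\qquad2^d\leq r^\lambda .
\end{equation}

A \emph{clause} is a disjunction of $w:=6\lambda$ comparisons, not necessarily distinct, each between two elements of the same bank. The height of $q$ differs from $h$ if and only if $q\prec s_h$ or $s_{h+1}\prec q$, where undefined terms are omitted. Hence each restriction is expressed by one clause. Validity is expressed by polynomially many clauses, one for each tuple and each height vector that was not chosen.

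Markers are used in a similar way in~\cite{Kim}. The constant sum will detect changes that all go in one direction, as in the codes of Berger~\cite{Berger}.

\section{Limits of the symmetry reduction}\label{Sec:Limits}
In this section we derive the consequences of Theorem~\ref{Thm:Encoding}. Section~\ref{Subsec:LP} treats linear programs and Section~\ref{Subsec:Time} treats running times.

\subsection{The size of ideal formulations}\label{Subsec:LP}
We use the factorization theorem of Yannakakis~\cite{Yannakakis}, see also~\cite{Fiorini}. If $\Pi$ is a polytope of positive dimension, then any matrix of slacks of valid inequalities at points of $\Pi$ is a sum of at most $\xc(\Pi)$ nonnegative matrices of rank one.

The bound $1.5^\nu$ of Kaibel and Weltge~\cite{Kaibel} for the correlation polytope on $\nu$ bits would lose a constant factor in the exponent. We therefore use a version over a large alphabet. The proof follows the information-theoretic method of~\cite{Braverman,Braun}, with unequal weights as in lopsided set disjointness~\cite{Patrascu}.

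\begin{lemma}\label{Lem:Rank}
Let $d\geq2$ and $|V|=2^d$. For $S=(S_1,\ldots,S_k)$ with $S_i\subseteq V$ and for $x\in V^k$, let
\[
\Lambda(S,x):=\big(1-|\{i:x_i\notin S_i\}|\big)^2 .
\]
If $\Lambda(S,x)=\sum_{t=1}^Ru_t(S)v_t(x)$ with all $u_t,v_t$ nonnegative, then $\log R\geq k(d-2-\log d)$.
\end{lemma}
\begin{proof}
Put $D=2^d$ and $\delta=1/d$. Draw the pairs $(S_i,x_i)$ independently and uniformly subject to $|S_i|=D/2$ and $x_i\in S_i$. Then $\Lambda(S,x)=1$, so we may draw $T\in[R]$ with probabilities $u_t(S)v_t(x)$. Using independent coins, let $W_i=x_i$ with probability $\delta$ and $W_i=S_i$ otherwise. The pairs $(S_i,x_i)$ remain independent given $W$, so
\begin{equation}\label{Eq:DirectSum}
\log R\geq I(S,x;T\mid W)\geq\sum_{i=1}^kI(S_i,x_i;T\mid W).
\end{equation}

Fix $i$ and let $Z=(T,(W_j)_{j\neq i})$. Consider two outcomes $(S,x)$ and $(S',x')$ that are possible for the same value of $Z$. Then $\Lambda(S,x')\geq u_T(S)v_T(x')>0$. For $j\neq i$ we have $S_j=S'_j$ or $x_j=x'_j$, and hence $x'_j\in S_j$. Since $\Lambda(S,x')\neq0$, it follows that $x'_i\in S_i$.

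Thus $S_i$ contains all values of $x_i$ that are possible given $Z$. Let $\rho=\rho(Z)$ be their number. Then $H(x_i\mid S_i,Z)\leq\mathbb{E}\log\rho$, and
\[
H(S_i\mid x_i,Z)\leq\mathbb{E}\log\binom{D-\rho}{D/2-\rho}\leq H(S_i\mid x_i)-\mathbb{E}(\rho-1),
\]
because each further prescribed element at least halves the number of sets. As $H(x_i\mid S_i)=d-1$, we obtain
\[
I(S_i,x_i;T\mid W)\geq(1-\delta)(d-1-\mathbb{E}\log\rho)+\delta\,\mathbb{E}(\rho-1)\geq d-2-\log d ,
\]
where we used $0\leq\log\rho\leq\log d+\delta\rho$. Substituting this into~\eqref{Eq:DirectSum} proves the lemma.
\end{proof}

\begin{theorem}\label{Thm:LP}
For every $\eps>0$ there are $n_0$ and $C$ such that every graph $G$ as in (i), (ii) or (iii) of Theorem~\ref{Thm:Encoding} and every $m\geq n^C$ satisfy
\[
N(G)^{1-\eps}\leq\xc(P(G,m))\leq O(m|E|N(G)).
\]
\end{theorem}
\begin{proof}
The upper bound is Lemma~\ref{Lem:Upper}. For the lower bound, apply Theorem~\ref{Thm:Encoding} with a small $\eps'$, and put $k=gp$ and $V=\{0,1\}^d$. Take the program without guesses that lists every restriction on one or two cells once. It has polynomial length. Encode it, and append empty blocks until there are $m$ blocks.

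For a memory content $x\in V^k$, let $\chi(x)$ be the incidence vector of the violated restrictions. Every $\chi(x)$ has exactly $k+\binom k2$ ones. Let $\Pi=\conv\{\chi(x):x\in V^k\}$.

Setting to one all coordinates of $z$ that belong to pairs in the blocks defines a face of $P(G,m)$. The inequality $\kappa\geq K$ is valid on this face, so $\kappa=K$ defines a face $P'$. Its vertices come from the schedules of cost $K$. Define $\theta_j=1-z^{k_j}_{e_j}$ for each restriction $j$.

At a vertex of $P'$, the set $\{j:\theta_j=0\}$ is satisfiable, so $\theta\geq\chi(x)$ for some $x$. Conversely, the restrictions that a given $x$ does not violate form a satisfiable set, so some vertex has $\theta\leq\chi(x)$. Hence $\sum_j\theta_j=k+\binom k2$ defines a face of $P'$ that $\theta$ maps onto $\Pi$. It follows that $\xc(P(G,m))\geq\xc(\Pi)$.

For each $S$, the expression
\[
\Lambda(S,x)=1-k+\sum_i[x_i\in S_i]+2\sum_{i<j}[x_i\notin S_i\text{ and }x_j\notin S_j]
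\]
is a nonnegative affine function of $\chi(x)$. So $\Lambda$ is a matrix of slacks of $\Pi$, and Lemma~\ref{Lem:Rank} gives
\[
\log\xc(\Pi)\geq gpd\Big(1-\frac{2+\log d}{d}\Big).
\]
Since $d\geq1/\eps'$, this is at least $(1-\eps)\log N(G)$ when $\eps'$ is small enough.
\end{proof}

The theorem does not apply to integer programs with weaker relaxations, or to an LP constructed for one particular circuit.

\subsection{The exponent of the running time}\label{Subsec:Time}
An instance of \emph{pathwidth-SAT} is a formula $\Phi$ in conjunctive normal form, together with a sequence of sets of variables, called bags. Each variable lies in an interval of bags, and the variables of each clause lie in a common bag. Let $\nu$ be the largest size of a bag. Splitting long clauses in the usual way increases $\nu$ by at most two, so we may assume that clauses have at most three literals.

Let $\gamma^*$ be the infimum of all $\gamma\geq0$ for which pathwidth-SAT is decidable in time $2^{\gamma\nu}$ times a polynomial in the input size. Dynamic programming gives $\gamma^*\leq1$, and the primal pathwidth SETH of~\cite{Lampis} asserts that $\gamma^*=1$. For a class $\mathcal G$ of coupling graphs, let $\gamma(\mathcal G)$ be the infimum of all $\gamma\geq0$ for which the optimal value of the NNCP on $\mathcal G$ is computable in time $N(G)^\gamma(nm)^{O(1)}$.

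We first reduce the NNCP to pathwidth-SAT, using the known relation between pathwidth and nondeterministic space, see e.g.~\cite{Iwata}.

\begin{lemma}\label{Lem:ToSAT}
Deciding whether an NNCP instance has a solution of cost at most $K$ reduces in polynomial time to pathwidth-SAT with $\nu\leq n\lceil\log n\rceil+O(\log nm)$. On bicliques one can achieve $\nu\leq(1+\eps)\log N(G)+O(\log nm)$ for every fixed $\eps>0$.
\end{lemma}
\begin{proof}
Consider a nondeterministic machine with polynomially many memory bits, say $S$, and a control state of $O(\log nm)$ bits. It runs for polynomially many steps. Each step updates the state and the memory bit addressed by the state, according to a table computable in polynomial time.

Visit the memory bits cyclically, and perform a step whenever the visited bit is the addressed one. After each visit, introduce new variables for the state and for that bit, and exclude each illegal transition by a clause. The current and the new variables form a bag. Together with clauses for the initial configuration and for acceptance, this gives an instance with $\nu=S+O(\log nm)$.

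For the NNCP we may assume $K\leq nm$. The machine stores a qubit order, guesses the initial order and the swaps, counts the swaps and checks the gates. This proves the first statement.

On $K_{M,n-M}$ with $M\leq n/2$, it suffices to store the incidence string of the qubits on the side of size $M$. Put $\xi=M/n$ and $\lambda=\lceil1/\eps\rceil$. Cut the string after every $\lambda$th one, and keep the incomplete last piece in the control state. There are at most $n^\lambda$ possible pieces, and none is a prefix of another. By Kraft's inequality, they have a prefix code in which a piece with $j$ zeros gets $\lceil-\log(\xi^\lambda(1-\xi)^j)\rceil$ bits.

Keep the codewords in a circular queue. A swap or a gate is handled in one pass, which decodes at the front, changes at most two symbols and encodes at the back. At any time the queue represents at most $M+1$ ones and $n-M+1$ zeros. Its length is therefore at most
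\[
M\log\frac1\xi+(n-M)\log\frac1{1-\xi}+\frac M\lambda+O(\log n)\leq(1+\eps)\log\binom nM+O(\log n),
\]
where we used $M\leq\log\binom nM$. Finally, $\binom nM\leq2N(G)$.
\end{proof}

\begin{theorem}\label{Thm:Time}
If $\mathcal G$ is the class of paths, of cycles, of square grids or of bicliques, then $\gamma(\mathcal G)=\gamma^*$.
\end{theorem}
\begin{proof}
In the first three classes we have $n\lceil\log n\rceil=(1+o(1))\log N(G)$. Hence Lemma~\ref{Lem:ToSAT} gives $\gamma(\mathcal G)\leq\gamma^*$ in all four cases.

For the converse, take an instance of pathwidth-SAT with $\nu$ large. Choose the smallest $G\in\mathcal G$ with $(1-\eps)^2\log N(G)\geq\nu$, where among bicliques we consider only $K_{M,M}$. Then $n=O(\nu)$ and $\log N(G)=(1+o(1))\nu/(1-\eps)^2$. The parameters of Theorem~\ref{Thm:Encoding} satisfy $(g-1)pd\geq\nu$. So the variables of a bag can be assigned to distinct bits of $g-1$ banks, with one bank to spare.

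Process the bags in order. When a variable enters, assign it to a free bit outside the spare bank. Guess the spare bank, and add restrictions that force it to agree with the bank of that bit everywhere except in that bit. Then interchange the roles of these two banks. For each clause of $\Phi$ inside the current bag, add restrictions that exclude all falsifying values of the at most three cells involved.

This program has polynomial length, and the set of all its restrictions is satisfiable if and only if $\Phi$ is. Theorem~\ref{Thm:Encoding} and Lemma~\ref{Lem:Blocks} turn it into an NNCP instance on $G$. Thus $\gamma^*\leq\gamma(\mathcal G)/(1-\eps)^2$ for every $\eps\in(0,1)$.
\end{proof}

Composing Lemma~\ref{Lem:ToSAT} with the reduction just given shows that the linear array can simulate every architecture with few additional qubits.

\begin{corollary}
For fixed $\eps>0$, the decision version of the NNCP with $n$ qubits and $m$ gates on an arbitrary coupling graph reduces in polynomial time to the decision version on a path with $(1+\eps)n+O(\log 2m)$ qubits.
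\end{corollary}

\section{Special coupling graphs}\label{Sec:Special}
In this section we prove the three cases of Theorem~\ref{Thm:Encoding}. Throughout, $\lambda\geq500$ is an integer that is large in terms of $\eps$, and $n_0$ is large in terms of $\lambda$.

\subsection{Paths and cycles}
We pass through an auxiliary \emph{comparison problem}. Let $A_0,\ldots,A_g$ be disjoint sets of $r$ elements each. A \emph{state} consists of a bit $y$ and a linear order on each $A_i$. A \emph{request} is a condition $y=0$, $y=1$ or $y=[q\prec q']$, where $q\neq q'$ lie in the same set. A solution to a request sequence $\R$ chooses for each request a state that satisfies it. Between consecutive states it pays one if $y$ changes, and one for each pair whose relative order changes. Let $\OPT(\R)$ be the least total cost.

We store the banks in $A_1,\ldots,A_g$ as in Section~\ref{Subsec:Code}, and use $A_0$ as workspace.

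\begin{lemma}\label{Lem:Comparison}
From a $(g,p,d)$-program one can construct in polynomial time a request sequence, a polynomially bounded integer $K_1$, and a designated request of the form $y=[q\prec q']$ for each restriction, with the following property. Let $\R_F$ arise by deleting the designated requests of the restrictions outside $F$. Then $\OPT(\R_F)\geq K_1$, with equality if and only if $F$ is satisfiable.
\end{lemma}
\begin{proof}
We use four gadgets.

To \emph{fix} an order of $A_i$, request $y=0$ and then $y=[q'\prec q]$ for all $q,q'$ such that $q$ directly precedes $q'$ in that order. Repeat this list $K_1+1$ times.

The \emph{implication} $\ell\Rightarrow\ell'$ between two comparisons consists of the requests
\[
y=0,\quad y=[\ell],\quad y=[\ell'],\quad y=1,\quad y=0.
\]
The bit changes at least twice. It changes exactly twice unless $\ell$ is true and $\ell'$ is false at the moments they are read.

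To \emph{test} a clause $\ell_1\vee\cdots\vee\ell_w$, take distinct $z_1,\ldots,z_w\in A_0$ and put $z_{w+1}=z_1$. Fix an order of $A_0$ with $z_1\prec\cdots\prec z_w$. Add the implications $\neg\ell_i\Rightarrow(z_{i+1}\prec z_i)$ for $i=1,\ldots,w$, and then fix the reversed order of $A_0$. If the clause expresses a restriction, we designate the request $y=[z_1\prec z_w]$ in the last implication.

To \emph{open} a bank, fix an order in which the non-markers come first, followed by $s_1,\ldots,s_\mu$. Then test the list of its validity clauses $r^2$ times. To \emph{close} it, test this list $r^2$ times again. Then fix the order in which $s_1,\ldots,s_\mu$ come first, followed by the non-markers in reverse.

The request sequence opens all banks, follows the program, and closes all banks. A guess closes and reopens its bank, and a restriction is tested as a clause. Let $K_1$ be twice the number of implications, plus the number of reversed pairs between consecutive fixed orders of the same set, summed over the sequence. This number does not depend on the repetitions within the first gadget.

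Consider a solution of cost at most $K_1$. It serves some repetition of each fixing list by a single state, so it passes through all fixed orders. Hence its cost is exactly $K_1$, and every implication costs exactly two. Moreover, between consecutive fixed orders a pair changes once if these orders disagree on it, and never otherwise.

Suppose that in a test without a deleted request all $\ell_i$ are false when read. For $i<w$, the pair $z_iz_{i+1}$ is then reversed by the end of the $i$th implication, and it stays reversed. So $z_w\prec z_1$ during the last implication, which is a contradiction. Such a test therefore enforces its clause, provided that the comparisons in the clause do not change during the test.

From the opening of a bank to its closing, the markers stay in order, heights can only increase, and fewer than $r^2$ pairs change. Both at the opening and at the closing, some repetition of the validity tests thus sees a constant order, which must be valid. The heights of each tuple sum to $\mu$ at both times, so they are constant in between. The solution therefore defines an execution that violates no restriction in $F$.

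Conversely, take such an execution. After the fixed order that opens a bank, move to a valid order representing its content. This creates no extra cost, because every pair other than a pair of markers has to be reversed before the closing. In a test, choose $i$ such that $\ell_i$ is true, or $i=w$ if the designated request is deleted. During the implications use an order of $A_0$ with
\[
z_i\prec z_{i-1}\prec\cdots\prec z_1\prec z_w\prec\cdots\prec z_{i+1},
\]
where the part after $z_1$ is empty if $i=w$. Again there is no extra cost, and all implications cost two. The total cost is $K_1$.
\end{proof}

We now realize the comparison problem by swaps. Put
\[
\beta=\Big\lfloor\frac{n-2}{(\lambda+4)\lambda^5}\Big\rfloor,\qquad r=\lambda\beta,\qquad g=\lambda^5-1,\qquad\alpha=\lambda^5\beta .
\]
The qubits are two \emph{carriers} $a,b$, the $\lambda\alpha$ \emph{data qubits} in $A=A_0\cup\cdots\cup A_g$, the \emph{posts} $f_1,\ldots,f_{3\alpha}$, and the remaining $c\geq\alpha$ \emph{idle qubits} $u_1,\ldots,u_c$. Split the middle $\alpha$ posts into consecutive groups $W_0,\ldots,W_g$ of size $\beta$. The intended layout is
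\[
u_c\cdots u_1\quad a\,b\quad f_1\cdots f_\alpha\quad W_0\,A_0\quad W_1\,A_1\quad\cdots\quad W_g\,A_g\quad f_{2\alpha+1}\cdots f_{3\alpha},
\]
where the carriers may be in either order, and $y=1$ means that $a$ precedes $b$.

Every block contains the edges of the path $u_c\cdots u_1$, and we list only the other pairs. The \emph{passage} of a post $f$ consists of the three blocks $\{ab\},\{af,fb\},\{ab\}$. A forward \emph{sweep} consists of the passages of $f_1,\ldots,f_{3\alpha}$, and a backward sweep lists them in reverse. Each request becomes a \emph{phase} of $2r$ sweeps, alternately forward and backward, with the following additional blocks.
\begin{itemize}
\item In the $j$th forward sweep, directly after the passages of each $W_i$, insert $\{aq\}$, where $q$ is the $j$th qubit in a fixed list of $A_i$. This block is the \emph{call} of $q$.
\item For a request $y=[q\prec q']$ in $A_i$, insert $\{aq,bq'\}$ in the last sweep, directly before the passages of $W_i$.
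\item For a request $y=1$ or $y=0$, append $\{u_1a,ab\}$ or $\{u_1b,ab\}$, respectively, to the last sweep.
\end{itemize}
For a designated request we omit the pair $bq'$ and make it the witness. This defines $\B$. Let $S$ be the total number of sweeps and put $K_0=2S(3\alpha+|A|)$.

\begin{lemma}\label{Lem:Honest}
On the path, $\OPT(\B_F)\leq K_0+\OPT(\R_F)$.
\end{lemma}
\begin{proof}
Use the intended layout. Before each phase, move to the next state of an optimal solution of $\R_F$, at exactly the cost that this solution pays. In each sweep, let both carriers cross every post and every data qubit once, without crossing each other. This serves all passages and all blocks $\{aq\}$. For a block $\{aq,bq'\}$, the carriers $a,b$ are in the same order as $q,q'$. Advance the leading carrier until it reaches the farther of the two qubits, and then the other carrier until it reaches the nearer one.
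\end{proof}

For the reverse inequality it suffices to treat the cycle, since the cycle contains the path. Fix a schedule for $\B_F$ on the cycle and expand it into single swaps. The swaps between two consecutive blocks are assigned to the sweep of the later block.

The two arcs between $a$ and $b$ split the posts into two parts. This unordered partition changes only when a post is swapped with a carrier. At a block $\{ab\}$ one part is empty, and at $\{af,fb\}$ one part is $\{f\}$. So in each of the two transitions of the passage of $f$, either $f$ or every other post is swapped with a carrier. In each such transition, declare one swap between a post and a carrier \emph{regular}, choosing one that involves $f$ if possible. All other swaps between a post and a non-idle qubit are \emph{irregular}.

A \emph{skip} is a triple of a sweep, a carrier and a data qubit such that the two qubits are not swapped with each other in that sweep. Skips are the savings that a schedule can make by leaving the intended layout. The next lemma shows that they are paid for.

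\begin{lemma}\label{Lem:Skips}
In every phase, the number of skips is at most the number $X$ of irregular swaps.
\end{lemma}
\begin{proof}
For two non-idle qubits $v,v'$, let $\dist(v,v')$ be the smaller of the numbers of posts in the two open arcs between them. It changes only when $v$ or $v'$ is swapped with a post, and then by at most one. If $v'$ is not a post, then $\dist(v,v'')\leq\dist(v,v')+\dist(v',v'')$.

For a post or data qubit $v$, let $\pi(v)$ be the number of its swaps with posts in the phase. For $q\in A_i$, consider the time interval from the start of the passages of $W_i$ that directly precede the call of $q$ until that call. Let $\eta(q)$ be the number of irregular swaps of carriers in this interval. The intervals are disjoint, so
\[
\sum_{q\in A}\big(\eta(q)+\pi(q)\big)\leq X\qquad\text{and}\qquad\sum_{f\text{ post}}\pi(f)\leq2X .
\]
Put $D=\lambda^3\beta$. Call a post $f$ \emph{slow} if $\pi(f)\leq D$. Call $q\in A_i$ \emph{settled} if $\eta(q)+\pi(q)\leq D$ and at least half of $W_i$ is slow. The number of unsettled data qubits is at most
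\[
\frac XD+r\cdot\frac{2X/D}{\beta/2}\leq\frac{5\lambda X}{D}.
\]
Each of them lies in at most $4r$ skips. Together they account for at most $20X/\lambda\leq X/2$ skips.

Let $q\in A_i$ be settled and let $f\in W_i$ be slow. In the interval that defines $\eta(q)$, the carrier $a$ is adjacent first to $f$ and later to $q$, and there are $2\beta$ regular swaps. So $\dist(q,f)\leq2\beta+\eta(q)+\pi(f)$ at the call of $q$. At every moment of the phase we therefore have
\begin{equation}\label{Eq:Near}
\dist(q,f)\leq2\beta+\eta(q)+\pi(q)+2\pi(f)\leq4D .
\end{equation}
Now fix a sweep in which a carrier $h$ skips a settled qubit $q\in A_i$. We prove two claims.

\medskip
\noindent\emph{Claim 1: in this sweep, $h$ skips at most $28\lambda D$ settled qubits.}
Let $q'$ be another one, and consider the arc between $q$ and $q'$ that does not contain $h$. A post can enter or leave this arc only by a swap with $q$ or $q'$. Every post is adjacent to $h$ at some moment of the sweep, and is then outside the arc. Hence $\dist(q,q')\leq\pi(q)+\pi(q')\leq2D$ throughout the sweep.

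Fix any moment of the sweep. By~\eqref{Eq:Near}, whenever $A_j$ contains a settled qubit skipped by $h$, at least $\beta/2$ posts of $W_j$ are within distance $6D$ of $q$. There are at most $2(6D+1)\leq14D$ such posts. So at most $28D/\beta$ sets $A_j$ are involved, and they contain at most $28\lambda D$ qubits.

\medskip
\noindent\emph{Claim 2: this sweep contains at least $\alpha/4$ irregular swaps.}
Suppose not. Then each regular swap involves the post of its own passage, since otherwise that transition would contain at least $3\alpha-2$ irregular swaps. Call a post \emph{calm} if it takes part in no irregular swap of the sweep. Fewer than $\alpha/2$ posts are not calm.

Let $t$ be the moment of the middle block in the passage of a slow post of $W_i$. By~\eqref{Eq:Near}, $\dist(q,h)\leq4D+1<\alpha/2$ at time $t$. Throughout the sweep, read the cycle as a linear order starting at $q$, in a fixed direction for which fewer than $\alpha/2$ posts precede $h$ at time $t$. The relative order of two qubits changes only if they are swapped with each other or one of them is swapped with $q$.

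Among the posts of the first $\alpha$ passages there is a calm post $f$ that comes after $h$ at time $t$. Among those of the last $\alpha$ passages there is such a post $f'$ as well. None of $h,f,f'$ is swapped with $q$, and a calm post crosses $h$ only during its own passage. So $f'$ comes after $h$ at all times before $t$, and $f$ comes after $h$ at all times after $t$.

Since $f$ is adjacent to $h$ at some time before $t$, it then precedes $f'$. Since $f'$ is adjacent to $h$ at some time after $t$, it then precedes $f$. But two calm posts keep their relative order. This contradiction proves the claim.

\medskip
By Claim 1, the sweep has at most $56\lambda^4\beta\leq\alpha/8$ skips of settled qubits. By Claim 2, this is at most half of its number of irregular swaps. So the settled qubits also account for at most $X/2$ skips.
\end{proof}

\begin{lemma}\label{Lem:Cycle}
On the cycle, $\OPT(\B_F)\geq K_0+\OPT(\R_F)$.
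\end{lemma}
\begin{proof}
There are $6\alpha S$ regular swaps. By Lemma~\ref{Lem:Skips}, the irregular swaps and the swaps between carriers and data qubits together number at least $2S|A|$. Call a pair \emph{tracked} if it is $ab$ or lies within one $A_i$. Let $Z$ count the swaps of tracked pairs, and let $Y$ count the swaps that involve an idle qubit. All these classes of swaps are disjoint, so the schedule costs at least $K_0+Y+Z$.

At each block, read the cycle in the direction of the path $u_c\cdots u_1$, starting after $u_1$. This orders the non-idle qubits and defines a state of the comparison problem. At the block of a request of $\R_F$, this state satisfies the request. It remains to show that the tracked pairs change at most $Y+Z$ times in total.

Choose an idle qubit $u$ that takes part in at most $2Y/c$ swaps. If two consecutive blocks have the same direction, read the cycle from $u$ in that direction at all times between them. A swap of a tracked pair changes one tracked pair, a swap of $u$ changes at most $r$, and other swaps change none. All such transitions contribute at most $Z+2rY/c\leq Z+Y/2$.

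If the direction is reversed, all $\binom c3$ triples of idle qubits change their cyclic orientation. A swap affects such triples only if it exchanges two idle qubits, and then it affects $c-2$ of them. So the transition contains at least $c(c-1)/6$ swaps counted by $Y$. This is more than twice the number of tracked pairs, which is at most $\lambda^7\beta^2$. These transitions thus contribute at most $Y/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Encoding}(i)]
The optimum on the cycle is at most the optimum on the path. By Lemmas~\ref{Lem:Honest} and~\ref{Lem:Cycle}, both equal $K_0+\OPT(\R_F)$. Lemma~\ref{Lem:Comparison} now gives an encoding with $K=K_0+K_1$. For large $n$ we have $gr\geq(1-5/\lambda)n$ and $\log r=\log n-O(1)$. By~\eqref{Eq:Capacity},
\[
gpd\geq(1-9/\lambda)\,n\log n\geq(1-\eps)\log N(G).\qedhere
\]
\end{proof}

\subsection{Grids}
Let $G$ be as in case (ii), and let $(x,y)$ be the location in column $x$ and row $y$ of the spanning grid. The bipartition of $G$ is the chessboard colouring. We call columns $1,\ldots,10$ the \emph{strip}. The qubits that start in the strip or in rows $1$ and $2$ are \emph{guides}. The other $(n_1-10)(n_2-2)$ locations are \emph{registers}.

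We realize a machine that starts with known register contents and has the following instructions. The registers in an instruction are distinct.
\begin{itemize}
\item $\mathrm{exchange}(i,j)$ exchanges the contents of $i$ and $j$.
\item $\mathrm{choose}(l;i,j)$ exchanges the content of $l$ with that of $i$ or with that of $j$, nondeterministically.
\item $\mathrm{check}(q;i)$ aborts the run unless $q$ is in $i$.
\item $\mathrm{match}(q,i_0,i_1;q',j_0,j_1)$ may be used only when $q$ is certain to be in $i_0$ or $i_1$, and $q'$ in $j_0$ or $j_1$. It aborts the run unless they are in $i_v$ and $j_v$ for the same $v$.
\end{itemize}
Each swap will be forced by the following observation.

\begin{lemma}\label{Lem:Step}
Suppose that two blocks contain a common connected graph on a set $U$ of at least three qubits. Suppose that $h\notin U$ is paired with $u\in U$ in the first block and with $u'\in U$ in the second, where $u$ and $u'$ have odd distance in that graph. Then the transition needs at least one swap. If it uses exactly one, then $h$ moves and no qubit of $U$ moves.
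\end{lemma}
\begin{proof}
The graph on $U$ is properly coloured in both qubit orders, so either all of its qubits change colour or none does. A swap changes the colours of exactly the two qubits it moves. With at most one swap, no qubit of $U$ can therefore move. Since $u$ and $u'$ have different colours, $h$ must change colour.
\end{proof}

\begin{lemma}\label{Lem:Machine}
From a sequence of machine instructions one can construct in polynomial time a sequence $\B$ of $K+1$ blocks such that $\OPT(\B)\geq K$, with equality if and only if some run is not aborted. Each match is enforced by one pair in one block, and deleting that pair has the effect of deleting the match.
\end{lemma}
\begin{proof}
The first block contains all edges of $G$ under the initial qubit order. This determines the order up to an automorphism of $G$, which we may undo in the entire schedule. Each later block contains all pairs of guides that are intended to be at adjacent grid locations, with exceptions and additions stated below. Lemma~\ref{Lem:Step} will apply to every transition. Hence $\OPT(\B)\geq K$, and a schedule of cost $K$ makes exactly one swap per transition. We determine these swaps inductively.

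\emph{Slides.} Let $v_1,v_2,v_3,v_4$ be the corners of a unit square in cyclic order. Suppose that $v_1$ holds a non-guide, that $v_2,v_3,v_4$ hold guides, and that a further guide is next to $v_3$ or $v_4$. Let the next block describe the guide at $v_2$ as being at $v_1$. By Lemma~\ref{Lem:Step}, it moves to a common neighbour of $v_2$ and $v_4$ other than $v_3$, which can only be $v_1$.

We can thus force a non-guide to travel through guides along a row or column, as long as a neighbouring parallel line consists of guides. Its identity need not be known. The reverse of a slide is again a slide.

\emph{Fetching.} We can bring the contents of up to four specified registers to $(2,1)$, $(4,1)$, $(6,1)$, $(8,1)$, leaving guides in the rest of the strip. For $y=2,\ldots,n_2-1$, assume that rows $y-1$ and $y$ consist of guides, apart from qubits already fetched. Take the non-guides of row $y+1$ from left to right, and slide each to column $10$. If it is the content of the $i$th specified register, slide it on to column $2i$ and down to $(2i,1)$. Otherwise slide it down to row $y-1$, and then to the right as far as there are guides.

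Horizontal slides use row $y$ as the parallel line, and vertical slides use an odd column of the strip. Afterwards rows $y$ and $y+1$ consist of guides, as required. After each instruction we reverse the fetching. The guides may then be permuted, but in a known way.

\emph{Exchange, check and match.} An exchange only renames two registers. For a check, fetch $i$ and pair $q$ with the guides at $(1,1)$ and $(2,2)$ in the current block. Their common neighbours are $(2,1)$ and $(1,2)$, and the latter holds a guide.

For a match, fetch $i_0,j_0,j_1,i_1$ in this order, and slide the second and fourth to $(3,1)$ and $(7,1)$. Add the pair $qq'$ to the current block, and then undo the two slides. In the two permitted cases $q$ and $q'$ are adjacent. In the other two cases they have the same colour.

\emph{Choose.} Fetch $l,i,j$. Slide the content of $i$ up to $(4,4)$, and that of $j$ via $(6,3)$ to $(5,3)$. Let $h$ be the guide at $(4,3)$. In the next block, pair $h$ only with the guide at $(5,4)$. Apply Lemma~\ref{Lem:Step} with $U$ the set of the other guides in the strip. It shows that $h$ moves to $(4,4)$ or $(5,3)$, and both moves are possible. The chosen content is now at $(4,3)$.

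Leaving $h$ out of the blocks, slide the chosen content down to $(4,1)$. Then slide the content of $l$ from $(2,1)$ via $(2,6)$ and $(5,6)$ to $(5,4)$. These slides use column $3$, column $1$, row $7$ and column $6$ as parallel lines. Add to the current block the pair of $h$ and the guide at $(4,3)$, which is adjacent in both cases.

The next block describes $h$ as a guide at $(5,4)$. By Lemma~\ref{Lem:Step}, $h$ moves to a common neighbour of $(6,4)$ and $(5,5)$, that is, to $(5,4)$ or $(6,5)$. A move to $(6,5)$ would make this location a third common neighbour of $(4,4)$ and $(5,5)$, or of $(5,3)$ and $(6,4)$. So $h$ moves to $(5,4)$, and the content of $l$ takes the place of the chosen content.

Finally slide the chosen content from $(4,1)$ to $(2,1)$, and return the qubits at $(5,3)$ and $(4,4)$ to $(6,1)$ and $(4,1)$. The two possible outcomes are exactly those of the instruction.
\end{proof}

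It remains to program the machine. We compute with conditional permutations, in the spirit of Barrington~\cite{Barrington}.

\begin{proof}[Proof of Theorem~\ref{Thm:Encoding}(ii)]
A \emph{bit} consists of a qubit $q$ in a register $l$ and two further registers $i_0,i_1$. We \emph{toss} it by $\mathrm{choose}(l;i_0,i_1)$, and its value is $v$ if $q$ lands in $i_v$. We \emph{clear} it by the same instruction followed by $\mathrm{check}(q;l)$.

Let a helper qubit $o$ rest in a register $l'$. For a tossed bit and any three other registers $k,j_0,j_1$, consider the sequence
\begin{gather*}
\mathrm{choose}(l';j_0,j_1),\quad\mathrm{match}(q,i_0,i_1;o,j_0,j_1),\quad\mathrm{choose}(k;j_0,j_1),\\
\mathrm{check}(o;k),\quad\mathrm{exchange}(k,l').
\end{gather*}
Its only surviving run exchanges the contents of $k$ and $j_v$ and restores $o$. Followed by $\mathrm{exchange}(k,j_0)$, it acts as the identity if $v=0$ and as a $3$-cycle if $v=1$. The $3$-cycles generate the even permutations, and parity can be corrected on two registers whose contents are irrelevant. So any permutation of the working registers can be applied conditionally on either value of a bit, using polynomially many instructions.

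We can also \emph{exclude} a given pattern on $t$ tossed bits. Take auxiliary registers $0,\ldots,t+1$, with a known qubit $z$ in register $0$. For $i=1,\ldots,t$, exchange registers $i-1$ and $i$ if bit $i$ agrees with the pattern. Exchange registers $t$ and $t+1$, repeat the conditional exchanges in reverse order, and apply $\mathrm{check}(z;0)$. The qubit $z$ fails to return exactly when all bits agree with the pattern.

Let $g=\lambda$ and $r=\lfloor(1-1/\lambda)n/\lambda\rfloor$. Each bank consists of $r$ qubits in $r$ registers numbered $0,\ldots,r-1$. This numbering gives the linear order of Section~\ref{Subsec:Code}.

To test a clause, toss $\lceil\log r\rceil$ bits for each of its at most $2w$ qubits. Verify that they spell the position of that qubit modulo $r$: shift the bank cyclically by $-2^i$ if bit $i$ is one, check that the qubit is in register $0$, and undo the shifts. Toss one more bit $v$. For each of the polynomially many position patterns that falsify the clause, exclude the combination of that pattern with $v=0$. Then enforce $v=0$ by a match with the resting helper, and clear all bits. With this last match, the test can be survived exactly when the clause holds. Without it, the test can always be survived. In both cases the banks are unchanged.

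To guess a bank, go through its pairs of registers in lexicographic order. For each pair, toss a bit, exchange the two contents conditionally, and clear the bit. Every permutation can arise in this way. Then test that the markers are in order and that the order is valid.

We begin by guessing all banks and then follow the program. The witness of a restriction is the pair that enforces the last match of its test, and this pair is omitted from $\B$. By Lemma~\ref{Lem:Machine} we obtain an encoding. It uses $gr+O(\log n)$ registers, which are available when $n_0$ is large. By~\eqref{Eq:Capacity}, $gpd\geq(1-5/\lambda)\,n\log n\geq(1-\eps)\log N(G)$.
\end{proof}

\subsection{Bicliques}
On a biclique, two qubits are adjacent exactly when they are on different sides. We store the value of a cell as a subset of prescribed size.

\begin{proof}[Proof of Theorem~\ref{Thm:Encoding}(iii)]
Put
\[
p=1,\qquad g=\lfloor M/\lambda\rfloor-8,\qquad s=\lfloor\lambda n/M\rfloor\geq2\lambda,\qquad d=\Big\lfloor\log\binom s\lambda\Big\rfloor\geq\lambda .
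\]
The function $\psi(x)=x\log x-(x-1)\log(x-1)$ satisfies $\psi\geq2$ and $0\leq\psi'\leq1$ for $x\geq2$. The standard entropy bounds for binomial coefficients give
\[
\log\binom nM\leq M\psi(n/M)\qquad\text{and}\qquad\log\binom s\lambda\geq\lambda\psi(s/\lambda)-\tfrac12\log(8\lambda).
\]
Hence $d\geq\lambda\psi(n/M)-2-\frac12\log(8\lambda)$. Since $g\lambda\geq M-9\lambda$, we get $gd\geq(1-\eps)\log\binom nM\geq(1-\eps)\log N(G)$.

Each cell consists of $s$ qubits. Its value is represented by the set of $\lambda$ of them that are \emph{inside}, which is intended to be the side of size $M$. We choose $2^d$ of these sets to represent values. Put $t=3\lambda$. The other qubits form sets $Y=\{y_1,\ldots,y_t\}$, $Y'=\{y'_1,\ldots,y'_t\}$, $Z$, $U$ and $O$, with $|Z|=\lambda$ and $|U|=M-g\lambda-t>0$. Then
\[
|O|=n-M-g(s-\lambda)-4\lambda\geq4\lambda>t .
\]
A block \emph{separates} two sets if it contains all pairs between them. Every block separates $U$ from $O$, and at each block we call the side containing $O$ the outside. The rest block $B_0$ separates $U\cup Y$ from $O\cup Y'\cup Z$. We use two gadgets, both of which start and end with $B_0$.

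The \emph{exclusion} of cell qubits $q_1,\ldots,q_t$, not necessarily distinct, has two intermediate blocks. The first contains the pairs $y_iq_i$ for $i\in[t]$, and a \emph{test pair} consisting of $y'_t$ and a qubit of $U$. The second separates $U\cup Y'$ from $O\cup Y\cup Z$. The budget is $t$ swaps up to the second block, and $t$ swaps for the return to $B_0$.

The \emph{reset} of a cell has one intermediate block, which separates $U\cup Y\cup Z$ from the union of $O\cup Y'$ and the cell. The budget is $\lambda$ swaps for each transition.

An \emph{audit} applies an exclusion to every $(\lambda+1)$-subset of each cell, and to every $\lambda$-subset that represents no value. We start with an audit and then follow the program. A guess is a reset followed by an audit. A restriction is an exclusion of the at most $t$ qubits representing its values. Its test pair is omitted from $\B$ and serves as the witness. Let $K$ be the sum of all budgets.

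A swap moves one qubit in each direction. If $O$ changes sides between two blocks, this costs more than $t$ swaps. Otherwise each half of a gadget needs its full budget in order to move $Y$ or $Z$. Hence $\OPT(\B_F)\geq K$, and in a schedule of cost $K$ the set $O$ keeps its side and each budget is met exactly.

In such a schedule an exclusion moves only $Y\cup Y'$, and each of these qubits moves once in each half. At the first intermediate block, $y_i$ is outside exactly when $q_i$ is inside. If all $q_i$ are inside, then all $t$ swaps of the first half have been made, so the test pair is not adjacent. Otherwise the swaps can be arranged so that $y'_t$ is still outside. Thus the test pair can be served exactly when some $q_i$ is outside, and the remaining pairs can always be served within the budget.

The inside has at least $M$ locations, so at $B_0$ it contains at least $g\lambda$ cell qubits. A passed audit therefore means that each cell has exactly $\lambda$ qubits inside, and that they represent a value. In a reset, the $\lambda$ qubits that leave in the first half must be those of the cell. In the second half $\lambda$ cell qubits enter and none leaves. The following audit forces them to belong to the same cell, and any value can be chosen. So there is a schedule of cost $K$ for $\B_F$ exactly when $F$ is satisfiable.
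\end{proof}

\section{Conclusions}
We have shown that on large paths, cycles, grids and bicliques, a gate sequence can use almost all of the $\log N(G)$ bits that remain after symmetry reduction. For ideal formulations this determines the right exponent: for polynomially many gates, their minimum size lies between $N(G)^{1-\eps}$ and $O(m|E|N(G))$, see Theorem~\ref{Thm:LP}. For algorithms, the best exponent on paths, cycles, square grids and bicliques equals that of pathwidth-SAT, see Theorem~\ref{Thm:Time}.

These results are asymptotic, and our thresholds $n_0$ are far beyond the sizes that are solved in practice. They also rely on the order of the gates being fixed.

\medskip

Our constructions do not cover all coupling graphs. In particular, the slides used for grids need $4$-cycles, which the heavy-hexagon lattice does not have. It remains open whether $\xc(P(G,m))\geq N(G)^{\Omega(1)}$ holds for every connected graph $G$ and polynomially many gates, and for which graphs the exponent can be taken arbitrarily close to one.

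\end{document}
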